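# The Price of Binarization: How Wide the Intervals of an Equivalent Binary Credal Network Must Be

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every credal network has an equivalent network with binary variables. The known transformation, due to Antonucci, Sun, de Campos and Zaffalon, introduces the vacuous interval $[0,1]$ even when the original model is almost precise. We study how far this can be avoided, for separately specified networks under strong independence. The *total width* of a network is the largest sum of the widths of the local credal sets used by one possible configuration. We prove that representing an $\varepsilon$-contamination model on $d$ states by variables with at most $k<d$ states requires total width at least $\sqrt\varepsilon/k$, whatever the graph and its real parameters. For binary representations of the contaminated uniform distribution, the optimum is $(1+o(1))\sqrt{2d\varepsilon}$ as $d\to\infty$ and $d\varepsilon\to0$. Conversely, if the members of each local credal set agree up to a factor $1-\eta$, there is an exact binarization with intervals of width $\sqrt\eta$ and size polynomial in the vertex lists. For a fixed imprecise network shrunk by a factor $\varepsilon$ towards a positive Bayesian network, the optimal total width of a binarization is $\Theta(\varepsilon)$ if all local credal sets are zonotopes, and $\Theta(\sqrt\varepsilon)$ otherwise. Without positivity, it need not tend to zero.

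*Key words:* credal networks, credal sets, binarization, lower bounds, contamination models, Minkowski sums

## 1. Introduction

Credal networks (CNs, Section 2) replace the conditional mass functions of a Bayesian network (BN) with convex sets of mass functions [1]. Some inference algorithms, notably 2U [2], need all variables to be binary. Antonucci, Sun, de Campos and Zaffalon [3] showed that this restriction costs no expressive power: every CN has an *exact binarization*, computable in polynomial time from the vertices of its credal sets. Their GL2U algorithm rests on this result.

The transformation (Section 3) does not preserve the amount of imprecision. In robustness analysis, for instance, a CN is a small neighbourhood of a BN [4]. However small the neighbourhood is, its binarization contains nodes about which nothing is assumed. A method for binary CNs that relies on narrow intervals therefore cannot be transferred in this way. It is natural to ask for a better transformation, which turns credal sets of width $\varepsilon$ into intervals of comparable width.

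We show that no such transformation of polynomial size exists, even for a single ternary variable. The main tool is an inequality satisfied by every CN with a bounded number of states per variable (Section 4). For $\varepsilon$-contamination models, it implies that *any* reduction of the number of states forces the widths to add up to order $\sqrt\varepsilon$. The bound needs no complexity assumption, and it survives approximation.

Near a positive BN, the square root is also sufficient. We give a new exact binarization that attains it (Section 5.1). For contamination of the uniform distribution on many states we find the optimal leading constant, and for ternary contamination we find the optimal order around every centre (Section 5.2). We then identify exactly which networks near a positive BN must pay the square root (Section 5.3). Exponential lower bounds on the size of narrower binarizations follow (Section 6). Proofs are collected in Appendix A.

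## 2. Credal Networks and Their Width

### 2.1. Credal Sets and Credal Networks

All variables take finitely many values, and $\Omega_X$ is the possibility space of $X$. A *credal set* $K(X)$ is a non-empty polytope of mass functions. Its lower and upper probabilities are $\underline P$ and $\overline P$, and its *width* is

$$w(K):=\max_{A\subseteq\Omega_X}\big(\overline P(A)-\underline P(A)\big).$$

For a binary variable, $K$ is an interval and $w(K)$ is its length. Let $\delta_x$ be the degenerate mass function at $x$. For $0<\varepsilon\le1$, the *$\varepsilon$-contamination* of a mass function $p$ is

$$C_\varepsilon(p):=\operatorname{conv}\{(1-\varepsilon)p+\varepsilon\delta_x : x\in\Omega_X\}.$$

It has width $\varepsilon$ whenever $|\Omega_X|\ge2$.

A CN over $\mathbf Y=(Y_1,\ldots,Y_n)$ consists of a directed acyclic graph and a *local* credal set $K(Y_i|\pi_i)$ for every node and every configuration $\pi_i$ of its parents. A *selection* picks one mass function from each local set, and so defines a BN with joint mass function $\prod_iP(y_i|\pi_i)$. All selections are allowed, i.e., our CNs are *separately specified*. The *strong extension* $K(\mathbf Y)$ is the convex hull of these joint mass functions. Selections of vertices suffice to generate it. A node is *precise* if all its local sets are singletons.

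### 2.2. Representations and Total Width

A *$k$-ary representation* of a credal set $K(X)$ is a CN over variables $\mathbf Y$ with at most $k$ states each, together with a map $\varphi:\Omega_{\mathbf Y}\to\Omega_X$, such that the image of $K(\mathbf Y)$ under $\varphi$ is $K(X)$. Here $k\ge2$, and $X$ may be a vector of variables. An exact binarization of a CN is a binary representation of its strong extension in which $\varphi$ reads each original variable from its own cluster of bits. Our lower bounds allow any $\varphi$, while our binary constructions have this cluster form.

Call $\mathbf y$ *possible* if $\overline P(\mathbf y)>0$. The *total width* of a CN is

$$W:=\max_{\mathbf y\text{ possible}}\ \sum_{i=1}^n w\big(K(Y_i|\pi_i)\big), \tag{1}$$

with $\pi_i$ read from $\mathbf y$. If there are $m$ imprecise nodes and all local widths are at most $w$, then $W\le mw$. A lower bound on $W$ thus forces either wide local sets or many nodes.

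We write $W_k(K)$ for the infimum of $W$ over all $k$-ary representations of $K$. The graph, the number of nodes and the real parameters are unrestricted.

## 3. Binarization and Related Work

Replacing each variable with its bits and bounding their conditional probabilities gives, in general, only an outer approximation [5]. Exactness is obtained in [3] by first adding control variables that enumerate the vertices of the local sets [6], an idea going back to [7]. The control variables are vacuous, so the resulting network has $W\ge1$ as soon as its strong extension is not a singleton. We know of no earlier lower bound on the width of a binarization, and of no earlier general construction with narrow intervals.

Other differences between binary and non-binary models are known. One ternary variable makes updating NP-hard in an otherwise binary tree [8]. Adversarially biased dice can allow deterministic randomness extraction where biased coins do not [9]. Neither result limits representations with arbitrary auxiliary variables.

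Several of our tools are borrowed. The asymmetry of the simplex and its resistance to approximation by Minkowski sums are classical [10, 11, 12], and related ideas have recently given depth lower bounds for polytopes [13, 14]. Sampling an index according to squared Hadamard coefficients is known as Fourier sampling [15]. Inverting the effect of noise on a bit is the principle of randomized response [16], which is combined with Hadamard codes in [17]. Finally, two mass functions with bounded ratios can be obtained by processing one slightly biased bit [18]. This settles the case of a segment, where no square root is needed.

## 4. Lower Bounds

### 4.1. An Inequality for Networks with Few States

For a credal set $K(X)$, put

$$U:=\sum_{x}\overline P(x),\qquad L:=\sum_x\underline P(x).$$

For an interval, $U-1=1-L$. The next result says that a binary CN can make $U-1$ exceed $1-L$ only by an amount of second order in its total width. It also gives the corresponding statement for $k$ states.

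**Theorem 1.** *Let $K(X)$ have a $k$-ary representation of total width $W$, and put $V:=(k-1)W$. For every $0<\tau\le1/(k-1)$,*

$$\tau U+L\le\tau e^{V}+e^{-\tau V}. \tag{2}$$

*In particular, every binary representation satisfies $U+L\le2\cosh W$.*

For $\tau=1/(k-1)$, the right-hand side cannot be lowered for any $W$. Indeed, $n$ unconnected $k$-state variables, each contaminated at level $W/n$, have $U=(1+V/n)^n$ and $L=(1-W/n)^n$, which give equality in the limit.

**Corollary 1.** *For every mass function $p$ on $d>k$ states,*

$$W_k\big(C_\varepsilon(p)\big)\ \ge\ \frac1k\min\Big\{1,\sqrt{(d-k)\varepsilon}\Big\}\ \ge\ \frac{\sqrt\varepsilon}{k}.$$

*Moreover, $W_k(K)\ge\sqrt{\varepsilon/2}\,/k$ for every $K$ whose lower and upper probabilities of single states are within $\varepsilon/(2kd)$ of those of $C_\varepsilon(p)$.*

With $d$ states, one node of width $\varepsilon$ is enough. Giving up a single state therefore already costs the square root.

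### 4.2. Two Further Obstructions for Binary Networks

Rare states cause a different problem. The following inequality is multiplicative, so it remains informative for events of very small probability.

**Proposition 1.** *If $K(X)$ has a binary representation of total width $W$, then for every $A\subseteq\Omega_X$,*

$$\sum_{x\in A}\overline P(x)\le e^{2W}\,\overline P(A).$$

As an example, consider a device that fails with probability at most $\varepsilon$, in one of two ways about which nothing more is known. This is the ternary model $C_\varepsilon(\delta_{x_0})$. Taking $A$ to be the event of failure gives $2\varepsilon\le e^{2W}\varepsilon$. Hence

$$W_2\big(C_\varepsilon(\delta_{x_0})\big)\ge\tfrac12\ln2\quad\text{for every }\varepsilon\in(0,1]. \tag{3}$$

Equation (1) charges an interval in full even if its parent configuration is unlikely. The square root also appears in a quantity that depends only on the joint model. Let $H$ be the Hellinger distance, with $H^2(P,Q):=1-\sum_{\mathbf y}\sqrt{P(\mathbf y)Q(\mathbf y)}$.

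**Proposition 2.** *Let $p$ have $d\ge3$ states. The strong extension of any binary representation of $C_\varepsilon(p)$ has Hellinger diameter at least $\sqrt\varepsilon/2$. If all its non-degenerate intervals lie in $[1/4,3/4]$ and have width at most $w$, then it has at least $\varepsilon/(4w^2)$ imprecise nodes.*

For comparison, $C_\varepsilon(p)$ itself has Hellinger diameter $O(\varepsilon)$ when $p$ is fixed and positive.

## 5. Narrow Binarizations

### 5.1. A General Transformation

The *relative imprecision* of a CN is the least $\eta\in[0,1]$ such that $P(x)\ge(1-\eta)Q(x)$ for all states $x$ and all $P,Q$ in the same local credal set.

**Theorem 2.** *Consider a CN with relative imprecision $\eta$, given by the vertices of its local sets, and let $0<w\le1$ satisfy $w^2\ge\eta$. The CN has an exact binarization of polynomial size and indegree at most two in which every imprecise node is a root with interval*

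$$\Big[\frac{1-w}2,\ \frac{1+w}2\Big]. \tag{4}$$

*A local set with $v$ vertices contributes fewer than $2v$ such roots. If $w$ and the vertices are rational, the binarization is computable in polynomial time.*

The width in Equation (4) does not depend on the number of vertices or states. The idea is to name each vertex by a row of a Hadamard matrix. The selected mass function can then be made a quadratic function of the control bits. Replacing vacuous bits with the intervals (4) multiplies its non-constant part by $w^2$, and this loss can be compensated exactly in the precise tables.

### 5.2. Optimal Widths for Contamination Models

A refinement of this idea matches Theorem 1 in the leading constant.

**Theorem 3.** *Let $u_d$ be the uniform mass function on $d$ states. As $d\to\infty$ and $d\varepsilon\to0$,*

$$W_2\big(C_\varepsilon(u_d)\big)=(1+o(1))\sqrt{2d\varepsilon}.$$

For three states, Corollary 1 and Proposition 1 together give the right order around every centre.

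**Theorem 4.** *Let $p=(p_0,p_1,p_2)$ with $p_0\ge p_1\ge p_2$, and put $\rho:=\varepsilon/\big((1-\varepsilon)p_1+\varepsilon\big)$. Then*

$$\max\Big\{\frac{\sqrt\varepsilon}2,\ \frac\rho5\Big\}\ \le\ W_2\big(C_\varepsilon(p)\big)\ \le\ 2\max\big\{\sqrt{6\varepsilon},\ \rho\big\}.$$

*The upper bound is achieved with two imprecise nodes.*

Thus the optimum has order $\sqrt\varepsilon$ when $p_1\ge\sqrt\varepsilon$, order $\varepsilon/p_1$ when $\varepsilon\le p_1\le\sqrt\varepsilon$, and constant order when $p_1\le\varepsilon$.

### 5.3. Which Networks Pay the Square Root

Call a polytope *$k$-decomposable* if it is a finite Minkowski sum of polytopes of dimension at most $k-1$. The 2-decomposable polytopes are the *zonotopes*, i.e., the sums of segments.

Fix a CN over $\mathbf X$ with local sets $Q_{i,\pi}$, not all singletons. Fix also a BN on the same graph with strictly positive tables $p_{i,\pi}$. Let $K_\varepsilon$ be the strong extension of the CN with local sets

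$$(1-\varepsilon)p_{i,\pi}+\varepsilon Q_{i,\pi}.$$

**Theorem 5.** *For fixed $k\ge2$, as $\varepsilon\to0$,*

$$W_k(K_\varepsilon)=\begin{cases}\Theta(\varepsilon)&\text{if every }Q_{i,\pi}\text{ is }k\text{-decomposable},\\ \Theta(\sqrt\varepsilon)&\text{otherwise.}\end{cases}$$

*The constants depend on $k$ and on the two fixed networks.*

No intermediate rate occurs. The representation need not follow the original graph, so the cost of a single non-decomposable local set cannot be removed by reorganizing the rest of the network.

## 6. Complexity Issues

The bounds on total width translate into bounds on size.

**Corollary 2.** *Consider binary representations whose intervals all have width at most $w>0$.*

1. *If $w\le\sqrt\varepsilon\le1/5$, the least number of imprecise nodes needed for $C_\varepsilon(u_3)$ is $\Theta(\sqrt\varepsilon/w)$, with absolute constants.*
2. *The ternary model $C_\varepsilon(\delta_{x_0})$ needs at least $1/(3w)$ imprecise nodes.*

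For $\varepsilon=2^{-b}$, both models are specified with $O(b)$ bits. Fix $\gamma>0$. The first model can be binarized with a constant number of nodes and widths $O(\sqrt\varepsilon)$, but widths $\varepsilon^{1/2+\gamma}$ require $\Omega(2^{\gamma b})$ nodes. Its relative imprecision is $\Theta(\varepsilon)$. Hence no transformation of polynomial size improves the exponent $1/2$ in Theorem 2.

For the second model, widths $\varepsilon^\gamma$ already require $\Omega(2^{\gamma b})$ nodes. Hence relative imprecision cannot be replaced with ordinary width in the hypothesis of that theorem.

## 7. Conclusions

The vacuous nodes in the exact binarization of [3] can be replaced with intervals whose width is the square root of the relative imprecision. For transformations of polynomial size, this exponent is optimal. Near a fixed positive BN, the obstruction is geometric: narrow binary networks produce only zonotopes to first order, and every other shape has to come from higher-order terms.

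These results concern representations, and make no claim about the accuracy of loopy propagation on the new networks. We leave that question open, together with the extension of Theorem 5 to BNs with zero probabilities.

## A. Proofs

Any precise conditional mass function can be implemented by precise binary nodes, using the chain rule on the bits of its outcome. This adds nothing to the total width, and we use it without further mention.

### A.1. Lower Bounds

Consider a CN over $\mathbf Y$ with at most $k$ states per variable and total width $W$. Put $V:=(k-1)W$. Let $c_{i,\pi}$ be the centroid of $K(Y_i|\pi)$ within its affine hull, and write a selection as $c_{i,\pi}+e_{i,\pi}$. Define

$$P^e_t(\mathbf y):=\prod_i\big(c_{i,\pi_i}(y_i)+t\,e_{i,\pi_i}(y_i)\big)=:\sum_{r\ge0}E^e_r(\mathbf y)\,t^r.$$

The term $E_0:=E_0^e$ is a mass function that does not depend on $e$.

**Lemma 1.** *For every selection and every $t\in[-1/(k-1),1]$, we have $P^e_t\in K(\mathbf Y)$. Moreover, for every $r\ge0$,*

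$$\sum_{\mathbf y}\max_e|E^e_r(\mathbf y)|\le\frac{V^r}{r!}. \tag{5}$$

**Proof of Lemma 1.** We use the theorem of Minkowski and Radon [10]: if a compact convex set of dimension $m\ge1$ has centroid $c$ and contains $c+e$, then it contains $c-e/m$. Local sets have dimension at most $k-1$, so the first claim follows by convexity.

Let $w_{i,\pi}$ be the width of $K(Y_i|\pi)$. This set contains both $c_{i,\pi}+e_{i,\pi}$ and $c_{i,\pi}-e_{i,\pi}/(k-1)$. Therefore

$$|e_{i,\pi}(y_i)|\le b_{i,\pi}:=\frac{k-1}k\,w_{i,\pi}.$$

A configuration is impossible exactly when one of its local factors has upper probability zero, and then $P_t^e(\mathbf y)$ vanishes identically. Write $\preceq$ for coefficientwise comparison of power series in $t$. It suffices to show

$$\sum_{\mathbf y\text{ possible}}\ \prod_i\big(c_{i,\pi_i}(y_i)+t\,b_{i,\pi_i}\big)\preceq e^{Vt}. \tag{6}$$

We use induction on the number of nodes, the empty case being trivial. Let $Y_1$ be a root of width $w_1$, and put $v_1:=(k-1)w_1$. Fixing a possible value of $Y_1$ leaves a CN of total width at most $W-w_1$. There are at most $k$ such values. Hence the left-hand side of Equation (6) is

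$$\preceq(1+v_1t)\,e^{(V-v_1)t}\preceq e^{Vt}.\qquad\square$$

**Proof of Theorem 1.** For each $x\in\Omega_X$, choose a selection $e(x)$ attaining $\overline P(x)$. Put

$$g(t):=\sum_x\ \sum_{\mathbf y\in\varphi^{-1}(x)}P_t^{e(x)}(\mathbf y)=:\sum_{r\ge0}a_rt^r.$$

Each $\mathbf y$ occurs exactly once, so Lemma 1 gives $|a_r|\le V^r/r!$. By construction $g(1)=U$. Since $P^{e(x)}_{-\tau}\in K(\mathbf Y)$ for every $x$, we also have $g(-\tau)\ge L$. Thus

$$\tau U+L\le\sum_{r\ge0}\big(\tau+(-\tau)^r\big)a_r\le\sum_{r\ge0}\big(\tau+(-\tau)^r\big)\frac{V^r}{r!}=\tau e^V+e^{-\tau V}.$$

The second inequality holds because $\tau+(-\tau)^r\ge0$ for $0<\tau\le1$. $\square$

**Proof of Corollary 1.** In the last series, the term $r=1$ vanishes, and $\tau+(-\tau)^r\le\tau(1+\tau)$ for $r\ge2$. Therefore

$$(U-1)-\frac{1-L}\tau\le(1+\tau)(e^V-1-V). \tag{7}$$

For $C_\varepsilon(p)$ we have $U=1+(d-1)\varepsilon$ and $L=1-\varepsilon$. With $\tau=1/(k-1)$, the left-hand side is $(d-k)\varepsilon$.

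If $V>1$, then $W>1/k$. Otherwise $e^V-1-V\le V^2$, so $(d-k)\varepsilon\le k(k-1)W^2$. This proves the first claim. The errors allowed in the second claim lower the left-hand side by at most $\varepsilon/2$, and the same argument applies. $\square$

**Proof of Proposition 1.** Let $P^*$ select the point closest to $1/2$ in every interval, and let $P$ be any selection. If $P(y_i|\pi_i)>P^*(y_i|\pi_i)$, then $P^*(y_i|\pi_i)\ge1/2$. Hence, in every case,

$$P(y_i|\pi_i)\le(1+2w_{i,\pi_i})\,P^*(y_i|\pi_i).$$

Multiplying gives $P(\mathbf y)\le e^{2W}P^*(\mathbf y)$ for possible $\mathbf y$, and this is trivial for the others. So $\overline P(x)\le e^{2W}P^*(x)$ for every $x$. Summing over $A$ proves the claim. $\square$

**Proof of Proposition 2.** For a selection $\sigma$ of endpoints, let $-\sigma$ select the opposite endpoint of every interval. The function

$$g(\mathbf y):=\sqrt{P_\sigma(\mathbf y)P_{-\sigma}(\mathbf y)}=\prod_i\sqrt{\underline P(y_i|\pi_i)\,\overline P(y_i|\pi_i)}$$

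does not depend on $\sigma$. Let $s:=\sum_{\mathbf y}g(\mathbf y)$.

For each state $z$, some $\sigma$ has image $(1-\varepsilon)p+\varepsilon\delta_z$, because this is a vertex of $C_\varepsilon(p)$. The event $\varphi(\mathbf y)\ne z$ has probability $(1-\varepsilon)(1-p(z))$ under $P_\sigma$, and at most $\varepsilon$ more under $P_{-\sigma}$. Since $g\le(P_\sigma+P_{-\sigma})/2$,

$$\sum_{\mathbf y:\,\varphi(\mathbf y)\ne z}g(\mathbf y)\le(1-\varepsilon)(1-p(z))+\frac\varepsilon2.$$

Summing over $z$ gives $(d-1)s\le(d-1)(1-\varepsilon)+d\varepsilon/2$. As $d\ge3$, we obtain $H^2(P_\sigma,P_{-\sigma})=1-s\ge\varepsilon/4$.

For an interval in $[1/4,3/4]$ of width at most $w$, the two endpoints have squared Hellinger distance at most $w^2$. If there are $m$ imprecise nodes, summing out the variables in reverse topological order gives $s\ge(1-w^2)^m\ge1-mw^2$ for $w\le1$. Hence $mw^2\ge\varepsilon/4$, which also holds trivially for $w>1$. $\square$

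### A.2. Constructions

**Lemma 2.** *Suppose that every local set $K(X_i|\pi)$ of a CN has a $k$-ary representation, with output $Z_{i,\pi}$. Take their disjoint union and, in topological order, set $X_i:=Z_{i,\pi}$ when the parents of $X_i$ are in configuration $\pi$. The result is a $k$-ary representation of the strong extension.*

**Proof of Lemma 2.** Under any selection, the variables $Z_{i,\pi}$ are independent and their mass functions lie in the respective local sets. Thus $P(\mathbf x)=\prod_iP(Z_{i,\pi_i}=x_i)$ belongs to the strong extension. Conversely, each vertex of a local set is attained by some selection in its representation. These selections can be combined freely, so every product of local vertices is attained. $\square$

**Proof of Theorem 2.** Consider a local set $K$ with $v$ vertices. Let $M$ be the power of two with $v\le M<2v$. List the vertices as $q_1,\ldots,q_M$, with repetitions if needed, and let $\bar q$ be their average. Put

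$$q'_j:=\frac{q_j-(1-w^2)\bar q}{w^2}.$$

Since $\bar q\in K$ and $w^2\ge\eta$, each $q'_j$ is a mass function. Their average is again $\bar q$.

Let $h_1,\ldots,h_M\in\{\pm1\}^M$ be the pairwise orthogonal rows of the Sylvester–Hadamard matrix. For $s\in\{\pm1\}^M$, define

$$\lambda_j(s):=\frac{\langle s,h_j\rangle^2}{M^2}=\frac1M+\frac1{M^2}\sum_{a\ne b}s_as_b\,h_j(a)h_j(b). \tag{8}$$

By Parseval's identity these numbers sum to one.

The network has roots $S_1,\ldots,S_M$ with values $\pm1$ and intervals (4). Given $S=s$, it draws $j$ with probability $\lambda_j(s)$, and then draws its output from $q'_j$.

A selection of endpoints is a vector $\sigma\in\{\pm1\}^M$, under which the $S_a$ are independent with means $w\sigma_a$. Equation (8) gives

$$\mathbb E_\sigma\,\lambda_j(S)=\frac{1-w^2}M+w^2\lambda_j(\sigma).$$

The output therefore has mass function

$$(1-w^2)\bar q+w^2\sum_j\lambda_j(\sigma)q'_j=\sum_j\lambda_j(\sigma)q_j.$$

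This lies in $K$ for every $\sigma$, and equals $q_j$ for $\sigma=h_j$. So the network represents $K$, and Lemma 2 applies.

It remains to bound the size. The integers $\langle s,h_j\rangle^2$ sum to $M^2$. Hence $j$ can be drawn exactly by comparing their partial sums with a number formed from $2\log_2M$ fair bits. A sample from a mass function $q'_j$ on $d$ states is given by the first success among $d-1$ precise binary roots with suitable probabilities. All the remaining operations, including those of Lemma 2, form a Boolean circuit of polynomial size. Its gates are precise nodes with at most two parents. For rational input, every parameter is computable in polynomial time. $\square$

**Proof of Theorem 3.** For the lower bound, apply Equation (7) with $k=2$ and $\tau=d^{-1/2}$. It gives

$$e^W-1-W\ge\frac{(d-1-\sqrt d)\,\varepsilon}{1+d^{-1/2}}=(1-o(1))\,d\varepsilon.$$

Since $d\varepsilon\to0$, this implies $W\ge(1-o(1))\sqrt{2d\varepsilon}$.

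For the upper bound, fix an integer $n\ge3$. We construct representations with

$$W^2\le(1+o(1))\,\frac n{n-1}\,2d\varepsilon. \tag{9}$$

As $n$ is arbitrary, this suffices.

*The code.* Let $M$ be the least power of two exceeding $d$. Assign to the states $x$ distinct non-constant rows $h_x$ of the Sylvester–Hadamard matrix of order $M$. For a tuple $\mathbf a=(a_1,\ldots,a_n)$ of positions, write $h_x(\mathbf a):=(h_x(a_1),\ldots,h_x(a_n))$ and

$$B(\mathbf a):=\max_{y\in\{\pm1\}^n}\big|\{x:h_x(\mathbf a)=\pm y\}\big|.$$

Let $\bar B$ be the average of $B$ over tuples of distinct positions.

The rows are balanced and orthogonal. For independent uniform positions, the vectors $h_x(\mathbf a)$ are therefore uniform and pairwise independent. Each of the counts above then has mean $2^{1-n}d$ and variance at most $d$, so their maximum has mean at most $2^{1-n}d+2^n\sqrt d$. The positions are distinct with probability at least $1-n^2/M$. Hence

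$$2^{n-1}\bar B\le(1+o(1))\,d. \tag{10}$$

Define $w>0$ by $\binom n2w^2=2^{n-1}\bar B\,\varepsilon$. By Equation (10), eventually $w\le1$, and $W=nw$ satisfies Equation (9).

*The network.* Precise nodes draw a tuple $\mathbf a$ of distinct positions with probability proportional to $B(\mathbf a)$. For each position $b$, a deterministic bit $I_b$ indicates whether $b$ occurs in $\mathbf a$. A node $S_b\in\{\pm1\}$ has $I_b$ as its only parent. It has the interval (4) when $I_b=1$, and is a fair coin otherwise. Every possible configuration uses exactly $n$ non-degenerate intervals, so the total width is $nw$.

Let $y:=(S_{a_1},\ldots,S_{a_n})$, and let $\beta\in(0,1]$ be a constant fixed below. The output gives mass $\beta/B(\mathbf a)$ to each $x$ with $h_x(\mathbf a)=\pm y$. It spreads the remaining mass, which is non-negative, uniformly over all $d$ states.

*Its output.* A selection of endpoints is again a vector $\sigma\in\{\pm1\}^M$. Put $t_x:=\langle\sigma,h_x\rangle/M$, so that $\sum_xt_x^2\le1$.

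For a sign vector of length $M$ with mean $t$, let $\kappa_r(t)$ be the average product of $r$ distinct coordinates. Multiplying such a product by the sum of all coordinates gives the recurrence of the normalized Krawtchouk polynomials:

$$\kappa_0=1,\qquad\kappa_1=t,\qquad(M-r)\kappa_{r+1}=Mt\,\kappa_r-r\,\kappa_{r-1}. \tag{11}$$

Given $\mathbf a$, the event $y=\pm h_x(\mathbf a)$ has probability

$$2^{-n}\Big[\prod_i\big(1+w\sigma_{a_i}h_x(a_i)\big)+\prod_i\big(1-w\sigma_{a_i}h_x(a_i)\big)\Big].$$

When we average over $\mathbf a$, the factor $B(\mathbf a)$ cancels. The mass given to $x$ before the uniform spreading is thus $\alpha F(t_x)$, where

$$\alpha:=\frac{\beta}{2^{n-1}\bar B},\qquad F(t):=\sum_{r\text{ even}}\binom nr w^r\kappa_r(t).$$

With $G:=F-F(0)$, the output has mass function

$$P_\sigma(x)=\frac1d+\alpha G(t_x)-\frac\alpha d\sum_zG(t_z). \tag{12}$$

*Exactness.* We claim that, once $M$ is large in terms of $n$,

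$$0\le G(t)\le t^2G(1)\quad\text{for }|t|\le1,\qquad G(1)\ge\binom n2w^2. \tag{13}$$

By Equation (11), $\kappa_r$ has the parity of $r$, has degree $r$, and tends coefficientwise to $t^r$ as $M\to\infty$. For even $r\ge2$, the even polynomial $\psi_r(t):=(\kappa_r(t)-\kappa_r(0))/t^2$ therefore tends coefficientwise to $t^{r-2}$. We have $\psi_2=M/(M-1)$.

For even $r$ with $4\le r\le n$ and large $M$, the polynomial $\psi_r$ is increasing on $[1/2,1]$, is less than $1/2$ on $[0,1/2]$, and satisfies $\psi_r(1)>1/2$. It is also at least $-2^{-n}$ on $[0,1]$. Thus $-2^{-n}\le\psi_r(t)\le\psi_r(1)$ on $[-1,1]$. Since $w\le1$ and

$$G(t)=t^2\sum_{r\ge2\text{ even}}\binom nrw^r\psi_r(t),$$

Equation (13) follows.

By the definition of $w$, taking $\beta=1$ would give $\alpha G(1)\ge\varepsilon$. Choose $\beta$ so that $\alpha G(1)=\varepsilon$. Equations (12) and (13) give $P_\sigma(x)\ge(1-\varepsilon)/d$ for all $\sigma$ and $x$, which means that $P_\sigma\in C_\varepsilon(u_d)$. For $\sigma=h_z$, we have $t_z=1$ and all other $t_x$ vanish, so $P_\sigma=(1-\varepsilon)u_d+\varepsilon\delta_z$. All vertices are attained. $\square$

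**Proof of Theorem 4.** Corollary 1 gives $W\ge\sqrt\varepsilon/2$. Proposition 1 with $A=\{x_1,x_2\}$ gives

$$e^{2W}\ge1+\frac{\varepsilon}{(1-\varepsilon)(p_1+p_2)+\varepsilon}\ge1+\frac\rho2.$$

As $\rho\le1$, concavity of the logarithm yields $W\ge(\rho/2)\ln(3/2)\ge\rho/5$.

For the upper bound, put $w:=\min\{1,\max\{\sqrt{6\varepsilon},\rho\}\}$. Take two roots $Y_1,Y_2\in\{0,1\}$, each with $P(Y_i=1)\in[0,w]$. Write $a:=y_1/w$ and $b:=y_2/w$. Given $(y_1,y_2)$, draw the output from

$$(1-\varepsilon)p+\varepsilon\,\big(a+b-2ab,\ (1-a)(1-b),\ ab\big). \tag{14}$$

The coordinates sum to one, and the third is non-negative. The second is at least $(1-\varepsilon)p_1+\varepsilon-\varepsilon/w$, which is non-negative because $w\ge\rho$. The first could be negative only if $y_1=y_2=1$ and $w<1$. In that case it is at least $1/3-2\varepsilon/w^2\ge0$. So Equation (14) defines a mass function.

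Under a selection of endpoints, $a$ and $b$ are independent with means in $\{0,1\}$. The means $(0,0)$ give the vertex of $C_\varepsilon(p)$ at $x_1$, the means $(1,1)$ give the vertex at $x_2$, and the other two give the vertex at $x_0$. The total width is $2w$. $\square$

**Proof of Corollary 2.** The lower bounds follow from $W\le mw$, Corollary 1 and Equation (3).

For the upper bound in the first claim, we have $\rho\le3\varepsilon\le\sqrt{6\varepsilon}$. The previous proof thus uses two roots with interval $[0,w_0]$, where $w_0=\sqrt{6\varepsilon}\le1/2$. Let $m:=\lceil2w_0/w\rceil$. Since $1-(1-w)^m\ge1-e^{-2w_0}\ge w_0$, there is $w'\le w$ with $1-(1-w')^m=w_0$. Replace each of the two roots with the disjunction of $m$ roots with interval $[0,w']$. The probability of each disjunction ranges exactly over $[0,w_0]$. $\square$

### A.3. The Dichotomy

The next lemma belongs to the classical theory of approximation by Minkowski sums [11, 12]. We include a proof of the form we need.

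**Lemma 3.** *A polytope $Q$ that is a Hausdorff limit of $k$-decomposable polytopes is $k$-decomposable.*

**Proof of Lemma 3.** After translations, we may assume that $Q$, the approximating polytopes and all their summands contain the origin. Write $h_C$ for the support function of $C$.

For each vertex of $Q$, choose finitely many vectors generating its normal cone. Let the finite set $\mathcal F$ contain these generators, their sum for each vertex, and the positive and negative coordinate vectors.

Let $\mathcal C$ be the family of compact convex sets of dimension at most $k-1$ that contain the origin and have maximum $\ell_\infty$ norm one. It is compact by Blaschke's selection theorem. The vectors $(h_C(a))_{a\in\mathcal F}$, for $C\in\mathcal C$, thus form a compact set, and each has coordinate sum at least one. The convex cone they generate is therefore closed.

This cone contains the vectors of the approximating polytopes, and hence that of $Q$. So some finite non-negative Minkowski combination $Z$ of members of $\mathcal C$ satisfies $h_Z=h_Q$ on $\mathcal F$.

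Let $a_1,\ldots,a_m$ be the chosen generators of one normal cone. Since $h_Q$ is linear there, $h_Z(\sum_ja_j)=\sum_jh_Z(a_j)$. A point of $Z$ maximizing $\sum_ja_j$ must then maximize each $a_j$. Thus $h_Z$ is linear on the cone, and agrees there with $h_Q$. The normal cones cover the space, so $Z=Q$. Finally, Minkowski summands of a polytope are polytopes [12]. $\square$

**Proof of Theorem 5.** *Upper bounds.* The tables $p_{i,\pi}$ are positive, so the relative imprecision is $O(\varepsilon)$. The numbers of vertices do not depend on $\varepsilon$. Theorem 2 therefore gives $W_k(K_\varepsilon)=O(\sqrt\varepsilon)$ in all cases.

Now suppose that every local set is $k$-decomposable. Consider one of them, dropping the indices. Write $Q=q+C_1+\cdots+C_m$, where $q\in Q$ and each $C_j$ contains the origin and has dimension at most $k-1$. All vectors in $C_j$ have coordinate sum zero. Choose a linear map $A_j$ from the zero-sum vectors of $\mathbb R^k$ onto the span of $C_j$, and a polytope $D_j$ with $A_jD_j=C_j$.

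Let $Y_j$ be a $k$-state root with credal set $u_k+(\varepsilon/\gamma)D_j$. Given the values of these roots, draw the output from

$$(1-\varepsilon)p+\varepsilon q+\gamma\sum_jA_j(\delta_{y_j}-u_k).$$

Since $p$ is positive, all these are valid mass functions for a small fixed $\gamma>0$ and all sufficiently small $\varepsilon$. Taking expectations shows that the output ranges exactly over $(1-\varepsilon)p+\varepsilon Q$. Each root has width $O(\varepsilon)$, so Lemma 2 gives $W_k(K_\varepsilon)=O(\varepsilon)$.

*Lower bounds.* Let $P^0$ be the joint mass function of the fixed BN, and fix $(i,\pi)$. The map $P\mapsto P(X_i|\pi)$ is smooth near $P^0$. Let $D$ be its differential there. The map sends $K_\varepsilon$ onto $p_{i,\pi}+\varepsilon(Q_{i,\pi}-p_{i,\pi})$, and every point of $K_\varepsilon$ is within $O(\varepsilon)$ of $P^0$. Hence, in Hausdorff distance,

$$\varepsilon^{-1}D(K_\varepsilon-P^0)\longrightarrow Q_{i,\pi}-p_{i,\pi}. \tag{15}$$

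Some $Q_{i,\pi}$ is not a singleton, so $K_\varepsilon$ has diameter $\Omega(\varepsilon)$. By Equation (5), a set with a $k$-ary representation of total width $W$ has $\ell_1$ diameter at most $2(e^V-1)$. Therefore $W_k(K_\varepsilon)=\Omega(\varepsilon)$.

It remains to treat the case where some $Q_{i,\pi}$ is not $k$-decomposable. In any $k$-ary representation, $E_1^e$ is a sum of linear functions of the individual local deviations. These vary independently over polytopes of dimension at most $k-1$. Hence $\{E_0+E_1^e\}_e$ is a $k$-decomposable polytope. By Equation (5), its $\ell_1$ Hausdorff distance from the strong extension is at most $e^V-1-V$. Both facts are preserved under $\varphi$.

Suppose that, along some sequence $\varepsilon\to0$, there were representations of $K_\varepsilon$ with $W^2/\varepsilon\to0$. Then $K_\varepsilon$ would be within $o(\varepsilon)$ of a $k$-decomposable polytope. Affine images of such polytopes are $k$-decomposable, so Equation (15) would make $Q_{i,\pi}$ a limit of them. This contradicts Lemma 3. Hence $W_k(K_\varepsilon)=\Omega(\sqrt\varepsilon)$. $\square$

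## References

[1] F. G. Cozman, Credal networks, Artificial Intelligence 120 (2000) 199–233.

[2] E. Fagiuoli, M. Zaffalon, 2U: an exact interval propagation algorithm for polytrees with binary variables, Artificial Intelligence 106 (1998) 77–107.

[3] A. Antonucci, Y. Sun, C. P. de Campos, M. Zaffalon, Generalized loopy 2U: a new algorithm for approximate inference in credal networks, International Journal of Approximate Reasoning 51 (2010) 474–484.

[4] F. G. Cozman, Robustness analysis of Bayesian networks with local convex sets of distributions, in: Conference on Uncertainty in Artificial Intelligence, 1997.

[5] A. Antonucci, M. Zaffalon, J. S. Ide, F. G. Cozman, Binarization algorithms for approximate updating in credal nets, in: Third European Starting AI Researcher Symposium, 2006, pp. 120–131.

[6] A. Antonucci, M. Zaffalon, Decision-theoretic specification of credal networks: a unified language for uncertain modeling with sets of Bayesian networks, International Journal of Approximate Reasoning 49 (2008) 345–361.

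[7] A. Cano, J. Cano, S. Moral, Convex sets of probabilities propagation by simulated annealing, in: Proceedings of IPMU, 1994.

[8] D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci, Probabilistic inference in credal networks: new complexity results, Journal of Artificial Intelligence Research 50 (2014) 603–637.

[9] S. Beigi, O. Etesami, A. Gohari, Deterministic randomness extraction from generalized and distributed Santha–Vazirani sources, SIAM Journal on Computing 46 (2017) 1–36.

[10] B. Grünbaum, Measures of symmetry for convex sets, in: Convexity, Proceedings of Symposia in Pure Mathematics 7, American Mathematical Society, 1963, pp. 233–270.

[11] G. C. Shephard, Approximation problems for convex polyhedra, Mathematika 11 (1964) 9–18.

[12] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second edition, Cambridge University Press, 2014.

[13] E. Bakaev, F. Brunck, A. Yehudayoff, Approximation depth of convex polytopes, arXiv:2507.07779, 2025.

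[14] E. Bakaev, A. Yehudayoff, A simplex-based measure of symmetry, arXiv:2607.03815, 2026.

[15] E. Bernstein, U. Vazirani, Quantum complexity theory, SIAM Journal on Computing 26 (1997) 1411–1473.

[16] S. L. Warner, Randomized response: a survey technique for eliminating evasive answer bias, Journal of the American Statistical Association 60 (1965) 63–69.

[17] J. Acharya, Z. Sun, H. Zhang, Hadamard response: estimating distributions privately, efficiently, and with little communication, in: International Conference on Artificial Intelligence and Statistics, 2019.

[18] P. Kairouz, S. Oh, P. Viswanath, The composition theorem for differential privacy, IEEE Transactions on Information Theory 63 (2017) 4037–4049.
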